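# Evaluating and Implementing Natural Stochastic Policies: A Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural stochastic policy is defined through an unknown behavior policy, so estimating its value and putting it into effect are both statistical problems. We ask whether the first can be solved when the second cannot. We show that any estimator that is $\varepsilon$-accurate for all bounded rewards from $n$ observations can be converted into a rule that picks one of $O(n^2)$ reward-free observations and reproduces the policy within $O(\varepsilon)$. The constants are absolute, and no overlap or smoothness is assumed. The exponent two is optimal, even for policies defined on all behavior policies. The result extends to Markov decision processes with unrestricted transitions. In the tabular case it characterizes the natural policies that can be evaluated at a cost independent of the action space. With restricted transitions the law can fail: some four-state problems allow root-$n$ evaluation, while implementation needs arbitrarily large samples.

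## 1 Introduction

Off-policy evaluation (OPE) is used to decide from logged data whether a policy should be deployed. The candidate is ordinarily a known function, so deployment poses no further statistical difficulty. Kallus and Uehara (2020) study *natural stochastic policies*, which are transformations of the unknown behavior policy. The analyst then does not know the policy being evaluated.

Those authors give two reasons for considering such policies. They can be implemented by acting on the treatment that subjects would have chosen anyway, and they can be designed to make evaluation reliable. The reasons are presented separately, and the paper goes on to derive efficient estimators for two families of policies.

We ask how the two properties are related. *Can a natural policy be evaluated without being implementable?* Evaluation requires one number and may use the rewards to decide which features of the behavior policy to examine. Implementation must be correct for all rewards at once.

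Our main finding is that evaluation can be cheaper than implementation by a square, and by no more, provided rewards can depend on everything that is logged. The implementation can always consist of choosing among natural proposals. If rewards depend only on the current state and action, the answer depends on the transition model. Table 1 summarizes the results.

**Table 1.** Worst-case sample size for implementation when $n$ observations suffice for evaluation, at a fixed small accuracy.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Rewards depend on the whole record; any model | $1024n^2$ | $\Omega(n^2)$ |
| One state; all behavior policies allowed | $1024n^2$ | $\Omega(n^2/\log n)$ |
| Markov rewards; unrestricted transitions | $1024n^2$, plus $2n$ proposals per decision | |
| Markov rewards; restricted transitions | none | not bounded in terms of $n$ |

Section 2 gives definitions and earlier work. Section 3 states the square law and its optimality. Sections 4, 5 and 6 treat time-varying, non-Markov and infinite-horizon processes. Section 7 concludes, and the proofs are in the appendix.

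## 2 Setup and Background

### 2.1 Decision Processes and Notation

A time-varying Markov decision process (TMDP) generates $(s_1,a_1,r_1,\dots,s_H,a_H,r_H,s_{H+1})$. The reward and next state are drawn independently given $(s_t,a_t)$. We normalize so that $\sum_t|r_t|\le1$. Write $p_\pi$ for the trajectory law under $\pi$. The data are i.i.d. trajectories from $p_{\pi^b}$, and the target is $J=\mathbb E_{p_{\pi^e}}\sum_tr_t$. The action and state density ratios are $\eta_t=\pi^e_t/\pi^b_t$ and $w_t=p_{\pi^e}(s_t)/p_{\pi^b}(s_t)$.

All spaces are standard Borel. We write $Pf=\int f\,dP$, and $fP$ for the measure with density $f$. The norm $\|\cdot\|_1$ of a signed measure is its total absolute mass.

### 2.2 Evaluation and Implementation

A *natural policy* is $\pi^e_t=F_t(\pi^b_t)$, where $F_t$ is a known map on a class $\Pi_t$ of behavior policies. A tilting policy has $\pi^e_t\propto u_t\pi^b_t$ for a known $u_t$. A modified treatment policy applies a known map to the natural action.

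We first study a one-step problem. A reward-free *record* $x\in\mathcal X$ has law $P$ under the behavior policy and law $Q$ under the evaluation policy. Both are unknown, and a *model* is any set of pairs $(P,Q)$. With one state the record is an action. In a contextual bandit it is a state-action pair.

**Definition 1 (Evaluation).** A possibly randomized estimator $T$ based on $n$ observations is *$\varepsilon$-accurate at $(P,Q)$* if
$$\Pr(|T-Qq|\le\varepsilon)\ge3/4\qquad\text{for every measurable }q:\mathcal X\to[-1,1].$$
Here the observations $(x_j,r_j)$ are i.i.d., $x_j\sim P$, and $r_j\in\{\pm1\}$ has conditional mean $q(x_j)$.

**Definition 2 (Implementation).** A *$k$-draw implementation* is a randomized map from $k$ independent draws of $P$ to $\mathcal X$. Its *error* is the $\|\cdot\|_1$ distance between the law of its output and $Q$. It is a *selection rule* if the output is always one of the draws.

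A tilt with $u$ bounded above and away from zero has a selection rule by rejection sampling. A modified treatment policy has a one-draw implementation, which is generally not a selection rule.

Selection implies evaluation. Given a $k$-draw selection rule with error $\delta$, apply it to $\lceil4/\varepsilon^2\rceil$ disjoint batches and average the selected rewards. By Chebyshev's inequality, this estimator is $(\varepsilon+\delta)$-accurate. Our subject is the converse.

### 2.3 Related Literature

Natural policies were studied by Muñoz and van der Laan (2012), Haneuse and Rotnitzky (2013), and Kennedy (2019). These papers analyze particular families. Robins and Ritov (1997) and Balakrishnan et al. (2023) prove limits on estimating causal functionals in particular nuisance models. Our reduction applies to each pair $(P,Q)$ separately, and hence to every model.

When $dQ/dP$ is known, Block and Polyanskiy (2023) determine the cost of selection, and Chatterjee and Diaconis (2018) that of importance sampling. When it is known up to a constant, Block and Shetty (2026) find sampling easier than estimating the constant. With an unknown ratio, we find that sampling can be the harder task. Exact implementation for two actions is the Bernoulli factory problem (Keane and O'Brien, 1994). A quadratic gap between estimating a scalar and learning a predictor appears in Kong and Valiant (2018).

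The closest technical relatives are subsampling theorems for dense constraint satisfaction (Alon et al., 2003). Recent versions have polynomial dependence on the arity (Bernasconi et al., 2026), or optimal dependence on accuracy at fixed arity (Bei and Wu, 2026; Bender and Krauthgamer, 2026). Our arity is $n$. We need exponent exactly two and must also track an unbounded density ratio, so we give a direct proof.

That proof borrows four devices:

- running an algorithm on all labelings (Hopkins et al., 2022);
- the minimax proof of the dense model theorem (Reingold et al., 2008);
- measuring a function by the complexity of its gradients (Eldan, 2018);
- offset symmetrization (Liang et al., 2015).

## 3 Bounds on the Cost of Implementation

### 3.1 From an Estimator to a Policy

The construction feeds artificial rewards to the estimator and finds the best linear description of its answers.

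**Algorithm 1.** The inputs are an $n$-observation estimator $T$ and an accuracy $\varepsilon$.

1. Put $m=512n^2$. Draw $X_1,\dots,X_m,X_1',\dots,X_m'$ independently from $P$.
2. For $y\in\{\pm1\}^m$, form a synthetic observation by choosing one of the $2m$ draws uniformly. Attach a $\pm1$ reward with mean $y_i/2$ if the draw is $X_i$, and with mean $0$ if it is $X_i'$. Let $G(y)$ be four times the lowest median of the law of $T$ on $n$ independent synthetic observations.
3. Let $W$ be the probability vector minimizing $\max_y|G(y)-\sum_iW_iy_i|$. Break ties by least Euclidean norm.
4. Select $X^*=X_i$ with probability $W_i$. Also return $\hat u(x)=\min\{4n\varepsilon,\sum_iW_i^{i\leftarrow x}\}$, where $W^{i\leftarrow x}$ is $W$ recomputed with $X_i$ replaced by $x$.

**Theorem 1 (Square law).** *Let $0<\varepsilon\le1/20$. At every pair $(P,Q)$ at which $T$ is $\varepsilon$-accurate,*
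$$\|\operatorname{law}(X^*)-Q\|_1\le27\varepsilon,\qquad \mathbb E\|\hat uP-Q\|_1\le27\varepsilon .$$

Thus every evaluable policy is close to a selection rule with $1024n^2$ draws. It is also close to a tilt learned without rewards.

The difficulty is that Step 3 uses all $2^m$ labelings, including those that overfit the sample. For a fixed labeling, concentration gives a failure probability of only about $e^{-m/n}$, so a union bound fails. We show instead that, as far as $T$ can tell, every labeling of the sample behaves like some reward function on the population.

**Remark 1 (Plugging in).** If the model contains all empirical distributions, one can apply the natural policy to an empirical distribution and use a birthday argument, at the price of extra factors in $1/\varepsilon$. This is unavailable when, for example, behavior is assumed smooth in a continuous state. Theorem 1 requires accuracy only at the true pair.

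### 3.2 Optimality

The next two results concern a single state. Their lower bounds apply to all implementations, including those that output an unseen action. The first policy restricts the behavior policy to its actions of above-average probability.

**Theorem 2 (The square is attained).** *Let $0<\varepsilon\le1/20$, and let $d\ge49/\varepsilon^2$ be an integer. There is a class of behavior policies on $2^{d+1}$ actions on which this policy has $\eta\le2$ and an $\varepsilon$-accurate estimator with $O(d/\varepsilon^2)$ observations. Any implementation with error at most $1/2$ throughout the class needs more than $d^2/50$ draws.*

Nearly the same gap occurs with no restriction on behavior.

**Theorem 3 (Nonparametric model).** *Let $0<\delta\le1/4$, and let $d$ be a power of two. There is a natural policy on $4d$ actions, defined for every behavior policy and satisfying $\eta\le3$, with the following properties. An estimator with $O(\sqrt d/\delta^6)$ observations is $O(\delta^2)$-accurate for every behavior policy. Any implementation with error at most $\delta/8$ for every behavior policy needs at least $\delta^2d/(128\log 2d)$ draws.*

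All implied constants are absolute. For small fixed $\varepsilon$ or $\delta$, the errors excluded here exceed those guaranteed by Theorem 1. The exponent in that theorem therefore cannot be lowered.

## 4 Time-Varying Markov Decision Processes

### 4.1 Evaluation Implies Implementation

Consider the model in which $\pi^b_t\in\Pi_t$ for each $t$. The initial law, transitions and rewards are arbitrary, subject to our normalization and to $w_t\le C'$, where $C'\ge1$.

Given functions $0\le\hat u_t\le4n\varepsilon$, the *veto policy* $\hat\pi$ requests independent natural proposals $a\sim\pi_t^b(\cdot\mid s)$. It accepts each with probability $\hat u_t(s,a)/(4n\varepsilon)$ and plays the first one accepted. After $2n$ vetoes it plays the last proposal.

**Theorem 4.** *Suppose $n$ trajectories suffice to estimate $J$ within $\varepsilon\le1/20$, with probability at least $3/4$, throughout this model. Then $1024n^2$ reward-free trajectories suffice to construct $\hat u_1,\dots,\hat u_H$ with*
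$$\mathbb E\|p_{\hat\pi}-p_{\pi^e}\|_1\le110\,C'H\varepsilon.$$
*When $\eta_t$ exists, also $\mathbb E\|\hat u_t-\eta_t\|_{L_1(p_{\pi^b})}\le27\varepsilon$.*

**Remark 2 (Comparison to nuisance rate conditions).** If the accuracy is $O(n^{-1/2})$ for all $n$, then $\eta_t$ can be learned from $N$ trajectories at rate $O(N^{-1/4})$. This is the exponent that Kallus and Uehara require for the behavior policy in their result on tilts. Their condition is sufficient and is stated in $L_2$. Our conclusion is necessary, is in $L_1$, and presumes accuracy uniformly over rewards.

### 4.2 Selection Implies Evaluation

Now let the natural policy act separately at each state, and let each step have at most $S$ states.

**Theorem 5.** *Suppose $w_t\le C'$, and each state and time has a known $k$-draw selection rule with error at most $\delta$. For every integer $L\ge1$, there is an estimator using $\lceil4kC'L\rceil$ trajectories with*
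$$\mathbb E|\hat J-J|\le L^{-1/2}+2SH/L+2H^2\delta .$$

**Corollary 1 (Characterization).** *Consider a family of maps $F$, each defined on a class of distributions over its own action set and applied at every state and time. The following are equivalent, with polynomials uniform over the family:*

1. *In tabular TMDPs with $w_t\le C'$, the value can be estimated within $\varepsilon$, with probability at least $3/4$, from $\operatorname{poly}(S,H,C',1/\varepsilon)$ trajectories.*
2. *For every $\delta>0$, the map $F$ has a selection rule with error at most $\delta$ and $\operatorname{poly}(1/\delta)$ draws.*

The first statement implies the second by Theorem 1 with $S=H=1$. The reverse follows from Theorem 5 and Markov's inequality.

## 5 Application to Non-Markov Processes

In a non-Markov process, the final reward may depend on the whole history. Take $x=(s_1,a_1,\dots,s_H,a_H)$ and set earlier rewards to zero. Theorem 1 then gives the following.

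**Corollary 2.** *Fix any model for behavior and transitions. Suppose an estimator based on $n$ histories and their final rewards is $\varepsilon$-accurate throughout the model, with $\varepsilon\le1/20$. Then one can select, from $1024n^2$ logged histories, one whose law is within $27\varepsilon$ of that under $\pi^e$.*

The conversion has no further dependence on horizon or overlap.

## 6 Extension to Infinite Horizons

Let the process be time-homogeneous, with discount $\gamma$ and a known initial law. The records are i.i.d. transitions $x=(s,a,s')$ with $s\sim p_b$. Let $p_{e,\gamma}$ be the normalized discounted state distribution under $\pi^e$, and put $w^*=p_{e,\gamma}/p_b$. The normalized value is $J(\gamma)=Qq$, where $Q$ is the law of a $\pi^e$-transition started from $p_{e,\gamma}$. When the ratios exist, $dQ/dP=w^*\eta$.

### 6.1 Rewards That Depend on the Transition

If mean rewards may be arbitrary functions of $(s,a,s')$, Theorem 1 applies directly.

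**Corollary 3.** *In any model for behavior and transitions in which $w^*\eta$ exists, an $\varepsilon$-accurate estimator from $n$ transitions, with $\varepsilon\le1/20$, yields an estimator of $w^*\eta$ from $1024n^2$ reward-free transitions. Its expected $L_1(P)$ error is at most $27\varepsilon$.*

### 6.2 Rewards That Depend on the State and Action

In the model of Kallus and Uehara, $r$ and $s'$ are independent given $(s,a)$. Once transitions are restricted, this distinction changes the answer.

**Theorem 6 (Evaluation without implementation).** *For every even $N$, there is a model with four states, $N$ actions and arbitrary reward distributions on $[-1,1]$ given $(s,a)$, in which the natural policy of Theorem 2 has $w^*\equiv1$ and $\eta\le2$. Moreover:*

1. *$J(\gamma)$ has an unbiased estimator with variance at most $4/n$.*
2. *Any rule that chooses an action using $k$ reward-free transitions and natural proposals in total has error at least $2/3-O(k^2/N)$ somewhere in the model.*

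The estimator uses weights of both signs, which can produce an expectation but cannot serve as selection probabilities. Run for $H$ steps, the same example shows that Theorem 4 does not extend to arbitrary transition models.

## 7 Conclusions

When rewards can depend on the whole record, evaluability and implementability by selection are the same property up to an optimal quadratic change in sample size. Knowledge about transitions can separate them when rewards are Markov.

Our reduction takes exponential time, and it does not cover estimators that rely on a restricted reward class. We also do not know whether the logarithm in Theorem 3 is necessary.

## References

- Aaronson, S. and Ambainis, A. (2015). Forrelation: a problem that optimally separates quantum from classical computing. *STOC*.
- Abramsky, S. and Brandenburger, A. (2011). The sheaf-theoretic structure of non-locality and contextuality. *New J. Phys.*
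- Alon, N., Fernandez de la Vega, W., Kannan, R. and Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. *JCSS*.
- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bei, X. and Wu, W. (2026). The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468.
- Bender, I. and Krauthgamer, R. (2026). Optimal sample complexity for Max-Cut. arXiv:2611.03205.
- Bernasconi, M., Castiglioni, M., Celli, A., Farina, G. and Malavolta, G. (2026). A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203.
- Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.
- Block, A. and Shetty, A. (2026). Partition function estimation under bounded f-divergence. arXiv:2602.23535.
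- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*
- Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*.
- Haneuse, S. and Rotnitzky, A. (2013). Estimation of the effect of interventions that modify the received treatment. *Stat. Med.*
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Hopkins, M., Kane, D., Lovett, S. and Mahajan, G. (2022). Realizable learning is all you need. *COLT*.
- Kallus, N. and Uehara, M. (2020). Efficient evaluation of natural stochastic policies in offline reinforcement learning. arXiv:2006.03886.
- Keane, M. and O'Brien, G. (1994). A Bernoulli factory. *ACM TOMACS*.
- Kennedy, E. (2019). Nonparametric causal effects based on incremental propensity score interventions. *JASA*.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
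- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Mandel, T., Liu, Y.-E., Brunskill, E. and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.
- Muñoz, I. D. and van der Laan, M. (2012). Population intervention causal effects based on stochastic interventions. *Biometrics*.
- Reingold, O., Trevisan, L., Tulsiani, M. and Vadhan, S. (2008). Dense subsets of pseudorandom sets. *FOCS*.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*

## Appendix A. Proofs

### A.1 Preliminaries

Fix a pair $(P,Q)$ at which $T$ is $\varepsilon$-accurate. Shuffling the input does not change the law of $T$ on i.i.d. data, so we take $T$ to be symmetric. We first show that accuracy forces approximate overlap.

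**Lemma 1.** *There is a function $f$ with*
$$0\le f\le4n\varepsilon,\qquad fP\le Q,\qquad Pf\ge1-2\varepsilon,\qquad Pf^2\le8n\varepsilon^2.$$

*Proof.* Suppose $|q|\le1$ and $Pq^2\le1/(2n)$. The $\chi^2$ divergence of the data law under $q$ from that under $0$ is $(1+Pq^2)^n-1<1$. Their total variation distance is therefore below $1/2$. If $|Qq|>2\varepsilon$, the event $|T|\le\varepsilon$ would have probability at least $3/4$ under one law and at most $1/4$ under the other. So $|Qq|\le2\varepsilon$. By scaling, every bounded $q$ satisfies
$$|Qq|\le2\varepsilon\max\{\sup|q|,(2nPq^2)^{1/2}\}.$$

Let $K=4n\varepsilon$ and $f=\min(dQ/dP,K)$. Here the derivative is taken to be infinite on a $P$-null set carrying the singular part of $Q$. The measure $Q-fP$ is nonnegative and is concentrated on $\{f=K\}$. Thus
$$Pf^2+K(1-Pf)=Qf\le2\varepsilon\max\{K,(2nPf^2)^{1/2}\}.$$
If $2nPf^2>K^2$, this gives $Pf^2\le8n\varepsilon^2=K^2/(2n)$, a contradiction. Hence $Pf^2\le8n\varepsilon^2$, and then $1-Pf\le2\varepsilon$. ∎

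Since $0.9^2\le Pf^2$, we have $\varepsilon^{-2}\le10n$ and $n\ge40$. The grid $\mathcal C=\varepsilon\mathbb Z\cap[-1,1]$ therefore has at most $n+1$ points.

For marked records $z_j=(x_j,\sigma_j)\in\mathcal X\times\{\pm1\}$, let $t_c(z_1,\dots,z_n)$ be the probability that $T\le c$ when the records are $x_j$ and the rewards are independent with means $\sigma_j/2$. Let $D_jt_c$ be half the difference between its values at $\sigma_j=1$ and $\sigma_j=-1$.

We have $\operatorname{Var}r_j=3/4$ and $\operatorname{Cov}(1\{T\le c\},r_j)=\frac32D_jt_c$. An indicator has variance at most $1/4$, so Bessel's inequality gives
$$\sum_j(D_jt_c)^2\le1/12. \tag{1}$$

For a probability measure $\rho$ and a signed measure $\beta$ with $|\beta|\le\rho$, define
$$\nu_{\rho,\beta}(dx,\sigma)=\tfrac12(\rho+\sigma\beta)(dx),\qquad \Psi_c(\rho,\beta)=\int t_c\,d\nu_{\rho,\beta}^{\,n}.$$
Let $P_m$ and $P_m'$ be the empirical laws of the two samples. Then:

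- On the synthetic data, $T\le c$ has probability $\hat\Psi_c(y):=\Psi_c\big(\frac{P_m+P_m'}2,\frac{yP_m}2\big)$, where $yP_m=m^{-1}\sum_iy_i\delta_{X_i}$.
- On real data with mean reward $q/4$, it has probability $\Psi_c(P,qP/2)$.

The next two lemmas connect these quantities. In both, $\mathcal X$ is finite.

**Lemma 2 (Replacing the unlabeled half).** *Fix a probability measure $R$. With probability at least $1-e^{-n}$, for all $c\in\mathcal C$ and $|\beta|\le R$,*
$$\Big|\Psi_c\big(\tfrac{R+P_m}2,\tfrac\beta2\big)-\Psi_c\big(\tfrac{R+P}2,\tfrac\beta2\big)\Big|\le\frac3{64}.$$

*Proof.* The first marked law is the equal mixture of $\nu_{R,\beta}$ and $\nu_{P_m,0}$. Let $I$ be the set of coordinates drawn from the first component. The law of $(I,x_I)$ does not depend on $\beta$.

Given $(I,x_I,\sigma_I)$, integrating the other coordinates gives a V-statistic in $X_1,\dots,X_m$ of order at most $n$, with kernel in $[0,1]$. It differs from the corresponding U-statistic $U$ by at most $n^2/(2m)$, which bounds the probability of a repeated index. The difference in the lemma is thus at most
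$$\frac{n^2}{2m}+D,\qquad D=\mathbb E_{I,x_I}\max_{c,\sigma_I}|U-\mathbb EU|.$$

Such a U-statistic is an average of means of at least $m/n$ independent terms. Hence $\mathbb Ee^{\pm\theta(U-\mathbb EU)}\le e^{\theta^2n/(8m)}$ (Hoeffding, 1963). By Jensen's inequality, for $\theta>0$,
$$\mathbb Ee^{\theta D}\le2(n+1)2^ne^{\theta^2n/(8m)}\le e^{n+\theta^2n/(8m)}.$$
So $D\le n/\sqrt m$ except with probability $e^{-n}$. Finally, $512^{-1/2}+1/1024<3/64$. ∎

**Lemma 3 (Replacing the labels).** *Let $\rho=(P+P_m)/2$. With probability at least $1-2e^{-n}$, for every $y\in\{\pm1\}^m$ there is $q:\mathcal X\to[-1,1]$ such that*
$$|(yP_m-qP)f|\le\varepsilon,\qquad \max_{c\in\mathcal C}|\Psi_c(\rho,yP_m/2)-\Psi_c(\rho,qP/2)|\le\tfrac1{32}.$$

*Proof.* **Step 1: the gradient class.** For $z\in(\mathcal X\times\{\pm1\})^{n-1}$, put $h_{c,z}(x)=nD_1t_c(x,z)$. Also put $h_0=f/(16\varepsilon)$. For a distribution $\alpha$ on the finite set $\{\pm h_0,\pm h_{c,z}\}$, write
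$$g_\alpha=\int h\,d\alpha(h),\qquad V_\alpha=\int h^2\,d\alpha(h).$$

Let $\mathfrak A$ be the convex hull of the following distributions:

- the point masses at $h_0$ and $-h_0$;
- the laws of $h_{c,z}$ and of $-h_{c,z}$ under $z\sim\nu_{\rho,\beta}^{\,n-1}$, for $c\in\mathcal C$ and $|\beta|\le\rho$.

This set is compact and depends on the sample.

For generators of the second kind, symmetry and (1) give $\rho V_\alpha\le n/12$. For the first kind, $Ph_0^2\le n/32$. The variables $\zeta_i=16h_0(X_i)^2/n^2$ lie in $[0,1]$ and have mean at most $1/(2n)$, so $\mathbb Ee^{\sum\zeta_i}\le e^{m/n}$. By Markov's inequality, $P_mh_0^2\le n/8$ except with probability $e^{-m/n}\le e^{-n}$. On this event,
$$(P+P_m)V_\alpha\le n/6\qquad\text{for all }\alpha\in\mathfrak A. \tag{2}$$

**Step 2: symmetrization.** Let $\kappa=3/(16n)$ and
$$Z=\max_{\alpha\in\mathfrak A}\big\{(P_m-P)|g_\alpha|-\kappa(P_m+P)V_\alpha\big\}.$$
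We claim that $\mathbb Ee^{\kappa mZ}\le e^{2n}$.

Take an independent sample $\tilde X_1,\dots,\tilde X_m$ from $P$, with empirical law $\tilde P_m$. Let $\omega=(i_j,u_j)_{j<n}$ have independent entries, with $i_j$ uniform on $\{1,\dots,m\}$ and $u_j\sim P$. Let $\mathcal H(\omega)$ consist of $\pm h_0$ and all $\pm h_{c,z}$ with
$$c\in\mathcal C,\qquad z_j\in\{X_{i_j},\tilde X_{i_j},u_j\}\times\{\pm1\}.$$
Then $|\mathcal H(\omega)|\le2+2(n+1)6^{n-1}\le e^{2n}$.

Let $\mathfrak A^*$ be the set of laws of a random $h$ that can be coupled with $\omega$ so that $h\in\mathcal H(\omega)$. This set is convex. It contains $\mathfrak A$, because a draw from $\rho$ is a fair choice between $X_{i_j}$ and $u_j$. It is also unchanged by exchanging any $X_i$ with $\tilde X_i$.

By Jensen's inequality, replacing $P$ by $\tilde P_m$ inside the braces defining $Z$ can only increase $\mathbb Ee^{\kappa mZ}$. So can enlarging $\mathfrak A$ to $\mathfrak A^*$. Now exchange the pairs $(X_i,\tilde X_i)$ according to independent fair signs $\xi_i$, split the maximum between the two samples, and apply Cauchy–Schwarz. This gives
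$$\mathbb Ee^{\kappa mZ}\le\mathbb E\exp\Big(2\kappa\max_{\alpha\in\mathfrak A^*}\sum_i\big[\xi_i|g_\alpha(X_i)|-\kappa V_\alpha(X_i)\big]\Big).$$

The absolute values can be removed one at a time without decreasing this bound. Indeed, for any functions $b$ and $g$ of $\alpha$, the quantity $\max(b+|g|)$ is the larger of $\max(b+g)$ and $\max(b-g)$, while $\max(b-|g|)$ is at most the smaller.

The resulting objective is linear in $\alpha$. Its maximum is at most
$$\mathbb E_\omega\max_{h\in\mathcal H(\omega)}\sum_i[\xi_ih(X_i)-\kappa h(X_i)^2].$$
Jensen's inequality and $\cosh v\le e^{v^2/2}$ now yield
$$\mathbb Ee^{\kappa mZ}\le\mathbb E\sum_{h\in\mathcal H(\omega)}\prod_i\cosh(2\kappa h(X_i))\,e^{-2\kappa^2h(X_i)^2}\le e^{2n}.$$

Hence $Z\le3n/(\kappa m)=1/32$ except with probability $e^{-n}$. Combining this with (2) and $\kappa n/6=1/32$,
$$\max_{\alpha\in\mathfrak A}(P_m-P)|g_\alpha|\le1/16. \tag{3}$$

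**Step 3: a population reward.** Fix $y$. By the minimax theorem for bilinear functions on compact convex sets, and by (3),
$$\min_{|q|\le1}\max_{\alpha\in\mathfrak A}(yP_m-qP)g_\alpha=\max_{\alpha\in\mathfrak A}\{(yP_m)g_\alpha-P|g_\alpha|\}\le1/16.$$
Take a minimizing $q$. The class is closed under negation, so $|(yP_m-qP)g_\alpha|\le1/16$ for all $\alpha\in\mathfrak A$. The point mass at $h_0$ gives the first claim.

Let $\beta_\tau=\{(1-\tau)qP+\tau yP_m\}/2$ for $0\le\tau\le1$. Then $|\beta_\tau|\le\rho$. By symmetry of $t_c$,
$$\frac d{d\tau}\Psi_c(\rho,\beta_\tau)=\tfrac12(yP_m-qP)g_\alpha,$$
where $\alpha\in\mathfrak A$ is the law of $h_{c,z}$ under $\nu_{\rho,\beta_\tau}^{\,n-1}$. Integrating over $\tau$ gives the second claim. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 1.** *Finite record spaces.* Apply Lemma 2 to the second sample with $R=P_m$, then Lemma 3, then Lemma 2 to the first sample with $R=P$. With probability at least $1-4e^{-n}$, every $y$ has a $q$ such that
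$$\max_{c\in\mathcal C}|\hat\Psi_c(y)-\Psi_c(P,qP/2)|\le\tfrac3{64}+\tfrac1{32}+\tfrac3{64}=\tfrac18.$$
Moreover, $v_y:=(yP_m)f$ satisfies $|v_y-Qq|\le3\varepsilon$, by Lemmas 1 and 3.

Accuracy at the mean reward $q/4$ now implies, for $c\in\mathcal C$,
$$c>\tfrac{v_y+7\varepsilon}4\ \Rightarrow\ \hat\Psi_c(y)\ge\tfrac58,\qquad c<\tfrac{v_y-7\varepsilon}4\ \Rightarrow\ \hat\Psi_c(y)\le\tfrac38. \tag{4}$$
Since $|v_y|\le1+3\varepsilon$, the grid has a point of each kind within $\varepsilon$ of the corresponding threshold. The median lies between these points, so
$$\max_y|G(y)-v_y|\le11\varepsilon. \tag{5}$$

*General record spaces.* Take increasing finite partitions that generate the $\sigma$-field. At level $\ell$, define an estimator on cells by redrawing each record from $P$ conditioned on its cell and then applying $T$. Null cells are treated arbitrarily. This estimator is $\varepsilon$-accurate for the induced pair of laws. The conditional expectation $f^\ell$ of $f$ given the partition has the four properties in Lemma 1.

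Thus, with probability at least $1-4e^{-n}$, both (4) and the bound on $|v_y|$ hold at infinitely many levels. By martingale convergence, $f^\ell\to f$ almost everywhere under $P$, and $t_c^\ell\to t_c$ almost everywhere under $P^n$. Therefore, almost surely, $v_y^\ell\to v_y$ and
$$\limsup_\ell|\hat\Psi^\ell_c(y)-\hat\Psi_c(y)|\le n^2/(2m)<1/8,$$
where the remainder accounts for repeated indices. So (4) holds with conclusions $>1/2$ and $<1/2$, which still gives (5).

*The weights.* Let $\hat f_i=f(X_i)/m$ and $\Delta=|P_mf-1|$. Some probability vector is within $\ell_1$ distance $\Delta$ of $\hat f$. On the event (5), the definition of $W$ therefore gives
$$\|W-\hat f\|_1=\max_y|(W-\hat f)\cdot y|\le22\varepsilon+\Delta.$$
Off that event, the norm is at most $2+\Delta$. Lemma 1 gives $\mathbb E\Delta\le2\varepsilon+\varepsilon\sqrt{8n/m}$. Also $8e^{-n}\le\varepsilon/2$, since $\varepsilon^{-2}\le10n$ and $n\ge40$. Hence
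$$\mathbb E\|W-\hat f\|_1\le25\varepsilon.$$

For $|q|\le1$, it follows that $|\mathbb Eq(X^*)-P(fq)|\le25\varepsilon$. Replacing $X_i$ by an independent draw from $P$ preserves the law of the sample, so
$$\mathbb E\int\Big|\sum_iW_i^{i\leftarrow x}-f(x)\Big|\,dP(x)\le\sum_i\mathbb E|W_i-\hat f_i|\le25\varepsilon.$$
Truncation at $4n\varepsilon$ does not increase this error. Both claims now follow from $\|Q-fP\|_1\le2\varepsilon$. ∎

**Proof of Theorem 2.** Let $U$ be uniform on actions $(v,b)\in\mathbb F_2^d\times\{\pm1\}$. For $\theta\in\mathbb F_2^d$, put
$$\chi_\theta(v,b)=b(-1)^{\theta\cdot v},\qquad P_\theta=(1+d^{-1/2}\chi_\theta)U.$$
The natural policy is then $Q_\theta=(1+\chi_\theta)U$.

*Evaluation.* Let $c_\vartheta=U(q\chi_\vartheta)$. Then $\sum_\vartheta c_\vartheta^2\le1$ and $Q_\theta q=Uq+c_\theta$. Put $\varepsilon'=\varepsilon/7$, so that $\|P_\theta-U\|_1\le\varepsilon'$.

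Use $O(d/\varepsilon^2)$ observations to compute the sample means $\bar r$ of $r$ and $\hat c_\vartheta$ of $r\chi_\vartheta$. By Hoeffding's inequality and a union bound, they are all within $2\varepsilon'$ of $Uq$ and $c_\vartheta$ with probability at least $7/8$. The list $\{\vartheta:|\hat c_\vartheta|\ge3\varepsilon'\}$ then has at most $1/\varepsilon'^2$ members.

Since $P_\theta\chi_\vartheta=d^{-1/2}1\{\vartheta=\theta\}$, another $O(d/\varepsilon^2)$ observations decide which member of the list, if any, equals $\theta$, with probability at least $7/8$. Return $\bar r+\hat c_\theta$ if there is one, and $\bar r$ otherwise. The errors in the two cases are at most $4\varepsilon'$ and $7\varepsilon'$.

*Implementation.* Let $\theta$ be uniform and put $\psi_\theta=\chi_\theta1\{v\ne0\}$. Then $Q_\theta\psi_\theta=1-2^{-d}$. Error at most $1/2$ forces the mean of $\psi_\theta$ at the output to be at least $1/2-2^{-d}$.

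Let $L_\theta=dP_\theta^k/dU^k$ and $\hat L(v)=\mathbb E_\theta[L_\theta(-1)^{\theta\cdot v}]$. For any implementation, that mean is at most $\mathbb E_{U^k}\max_{v\ne0}|\hat L(v)|$. Orthogonality gives
$$\mathbb E_{U^k}\sum_v\hat L(v)^4=\mathbb E\Big(1+\frac{\#\{i<j:\theta_i=\theta_j\}}d+\frac1{d^2}\Big)^k,$$
where $\theta_1,\theta_2,\theta_3$ are independent and uniform, and $\theta_4$ is their sum.

The four are distinct except with probability at most $3\cdot2^{-d}$. Also $\mathbb E\hat L(0)^4\ge1$. For $k\le d^2/50$, therefore,
$$\mathbb E\sum_{v\ne0}\hat L(v)^4\le e^{0.02}(1+3\cdot2^{-d}e^{0.12d})-1<0.021.$$
The mean is then below $0.021^{1/4}<0.4$, a contradiction. ∎

**Proof of Theorem 3.** The construction adapts the forrelation statistic (Aaronson and Ambainis, 2015). Actions are $(v,b,c)\in\mathbb F_2^{\log_2d}\times\{\pm1\}^2$. Given $P$, let $p$ be the law of $v$, and define
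$$K(v,v')=\sqrt d\,(-1)^{v\cdot v'},\qquad g(v)=\mathbb E_{(v',b',c')\sim P}[K(v,v')b'],$$
$$D=d\sum_vp(v)^2-1,\qquad \varphi=(1-D/\delta^2)_+.$$
Let $[z]_a$ denote $z$ clipped to $[-a,a]$. The policy is
$$Q\propto\big(1+[\delta\varphi cg(v)]_{1/2}\big)P,$$
which has $\eta\le3$.

*Evaluation.* Parseval's identity gives $d^{-1}\sum_vg(v)^2\le1+D$. Hence $A(q):=P(qcg)$ satisfies $|A(q)|\le1+D$.

We have $|z-[z]_{1/2}|\le\min(|z|,z^2/2)$. Write $p=1/d+(p-1/d)$. Use the quadratic bound on the first part and Cauchy–Schwarz on the second. When $\varphi>0$, the $L_1(P)$ error due to clipping is then at most
$$\delta^2(1+D)/2+\delta\sqrt{D(1+D)}\le3\delta^2.$$
The normalizing constant is at least $1/2$. Consequently, for every $P$,
$$Qq=Pq+\delta\varphi\{A(q)-(Pq)A(1)\}+O(\delta^2). \tag{6}$$

Take two samples of size $n'\ge L\sqrt d$, with $L\ge1$. Estimate $A(q)$, $A(1)$ and $1+D$ by averaging the kernels
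$$rcK(v,v')b',\qquad cK(v,v')b',\qquad d\,1\{v=v'\}$$
over all pairs from different samples. Each kernel has second moment at most $d(1+D)$. Its conditional mean given either observation has second moment at most $d(1+D)\max p\le\sqrt d(1+D)^{3/2}$, by Parseval for the first two kernels and directly for the third. Each estimate thus has variance at most
$$\frac{d(1+D)}{n'^2}+\frac{2\sqrt d(1+D)^{3/2}}{n'}\le\frac{3(1+D)^2}L.$$

Choose $L$ to be a large multiple of $\delta^{-6}$. With probability at least $3/4$, these estimates and the sample mean reward all have error at most $\delta^3(1+D)$. Substitute them in (6). If $D>1$, the true and estimated $\varphi$ both vanish. If $D\le1$, they differ by at most $2\delta$, and $|A|\le2$. In either case the total error is $O(\delta^2)$.

*Implementation.* Let $\theta$ be a uniformly random sign function of $v$. Under $P_\theta$, let $v$ and $c$ be independent and uniform, and let $b=\theta(v)$. Then $\varphi=1$ and the normalizing constant is $1$. Each $g(v)$ is a normalized sum of $d$ fair signs.

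For the test function $\psi_\theta=c[g(v)]_1$,
$$\mathbb E_\theta Q_\theta\psi_\theta\ge\delta\,\mathbb E\min(g^2,1)\ge\delta\,\mathbb E(g^2-g^4/4)\ge\delta/4.$$

After $k$ draws, let $g_0$ be the contribution to $g$ of the observed values of $\theta$. The remainder is conditionally symmetric, and clipping is odd and $1$-Lipschitz. The conditional mean of $[g(v)]_1$ is therefore at most $|g_0(v)|$ in absolute value. By the sub-Gaussian maximal inequality, the mean of $\psi_\theta$ at any output is at most
$$\mathbb E\max_v|g_0(v)|\le\sqrt{2k\log(2d)/d}.$$
This must be at least $\delta/8$, which gives the bound on $k$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.** Fix $t$. Consider processes in which $s_t$ has an arbitrary law $R$, independently of the past. At all other times, fix the state, fix a known member of the behavior class, and set the reward to zero. These processes have $w\equiv1$, so they belong to the model.

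One-step data can be padded into such trajectories. The given estimator therefore yields a single estimator that is $\varepsilon$-accurate at $(R\otimes\pi_t^b,R\otimes\pi_t^e)$ for every $R$ and every $\pi^b_t\in\Pi_t$.

Apply Algorithm 1 to the pairs $(s_t,a_t)$ in the actual log. With
$$e_t(s)=\|\hat u_t(s,\cdot)\pi_t^b(\cdot\mid s)-\pi_t^e(\cdot\mid s)\|_1,$$
Theorem 1 gives $\mathbb E\,\mathbb E_{p_{\pi^b}}e_t(s_t)\le27\varepsilon$. This proves the second claim.

If $e_t(s)<1/2$, each proposal is accepted with probability at least $1/(8n\varepsilon)$. All $2n$ are vetoed with probability at most $e^{-1/(4\varepsilon)}\le\varepsilon$. The law of an accepted action is within $2e_t(s)$ of $\pi_t^e(\cdot\mid s)$. If $e_t(s)\ge1/2$, the error of any policy is at most $2\le4e_t(s)$. In both cases,
$$\|\hat\pi_t(\cdot\mid s)-\pi_t^e(\cdot\mid s)\|_1\le4e_t(s)+2\varepsilon.$$

Changing the policy one time step at a time bounds $\|p_{\hat\pi}-p_{\pi^e}\|_1$ by the sum of these errors, averaged under $p_{\pi^e}$. The condition $w_t\le C'$ finishes the proof. ∎

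**Proof of Theorem 5.** We use a variant of the queue-based replay of Mandel et al. (2016). For each $(t,s)$, take an independent infinite list of i.i.d. behavior triples $(a,r,s')$. The log can be generated by reading the next entry at each visit. It reveals the first $N_{t,s}$ entries.

Start $L$ simulated trajectories from the first $L$ logged initial states. At time $t$, give the surviving trajectories at $s$ consecutive blocks of $k$ entries. Each applies the selection rule to the actions in its block and follows the selected triple. Abort a trajectory if its block is not fully revealed. Let $\hat J$ be the average return, counting aborted trajectories as zero.

For the analysis, let aborted trajectories continue, using blocks placed after those of the survivors. Block assignments at time $t$ are independent of the lists at time $t$. The $L$ completed trajectories are therefore i.i.d. from the policy defined by the selection rules. Their law is within $H\delta$ of $p_{\pi^e}$, so their average return has expected error at most $L^{-1/2}+H\delta$.

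Couple them with i.i.d. trajectories from $p_{\pi^e}$, each pair disagreeing with probability at most $H\delta/2$. Let $M_{t,s}$ count the visits of the latter trajectories. The expected number aborted is at most
$$LH^2\delta/2+\sum_{t,s}\mathbb E(M_{t,s}-\lfloor N_{t,s}/k\rfloor)_+.$$

Both counts are binomial, and $\mathbb EN_{t,s}\ge4k\,\mathbb EM_{t,s}$. Dropping subscripts,
$$(M-\lfloor N/k\rfloor)_+\le(M-2\mathbb EM)_++1+(\mathbb EN/2-N)_+.$$
Using $(z-a)_+\le z^2/(4a)$ for $a>0$, the right side has mean at most $1/4+1+1/2$. Each aborted trajectory changes the average by at most $1/L$. Adding the errors gives the result. ∎

### A.4 Proof for Section 6

**Proof of Theorem 6.** The construction uses marginals that have a signed joint extension but no nonnegative one, a phenomenon familiar from contextuality (Abramsky and Brandenburger, 2011).

The states form the four-element group $\Gamma=\{b\in\{\pm1\}^3:b_1b_2b_3=1\}$ under coordinatewise multiplication. The initial law and $p_b$ are uniform. An instance is specified by $\theta\in\{1,2,3\}$ and a sign function $h$ on the actions that takes each value $N/2$ times. Put
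$$\pi^b(a\mid s)=\frac{1+h(a)/N}N,\qquad\text{so that}\qquad \pi^e(a\mid s)=\frac{1+h(a)}N.$$
The next state is $s'=sb$, where $b$ is uniform on $\{b\in\Gamma:b_\theta=-h(a)\}$. Both policies preserve the uniform state law, so $w^*\equiv1$. Also $\eta=(1+h)/(1+1/N)\le2$.

*Evaluation.* The vector $b=ss'$ is observed. Given $(s,a)$, its two coordinates other than $\theta$ have mean zero. The weight
$$\frac{1-b_1-b_2-b_3}{1+1/N}$$
therefore has conditional mean $\eta(s,a)$. Its absolute value is at most $2$, and it is conditionally independent of $r$. The sample average of the weight times $r$ is thus unbiased, with variance at most $4/n$.

*Implementation.* Behavior does not depend on the state, so a natural proposal can be simulated from a transition. It suffices to consider rules given $k\le N/2$ transitions.

Choose $\theta$ and $h$ uniformly. At a total variation cost of $O(k^2/N)$, we may make three changes. We take the logged actions to be uniform, and then to be distinct. We also replace the values of $h$ at those actions and at the output action, revealed in order, by independent fair signs.

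The observed vectors $b$ are then uniform on $\Gamma$, and the data are independent of $\theta$. An output absent from the log has $h=1$ with probability $1/2$. An output logged with the vector $b$ has $h=1$ exactly when $b_\theta=-1$. This has probability at most $2/3$, because no element of $\Gamma$ has three negative coordinates.

In some instance, therefore, the output has $h=1$ with probability at most $2/3+O(k^2/N)$. Under $\pi^e$ this probability is $1$. The $\|\cdot\|_1$ error is at least twice the difference. ∎
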